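# More Parameter Curves than Equations: An Angle Threshold for Regularized Estimation in Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary differential equation (ODE) model with time-varying parameters often has more parameter curves than equations. The curves are then not identifiable, even without noise. A total variation penalty is used in the hope of recovering the stable stages, on which the parameters are constant. We determine when this succeeds.

We treat analytic systems of any order whose solution is observed with noise. The parameters may enter linearly or linear-fractionally, and the parameter Jacobian must have full row rank at some time in the stage. The answer depends on the least angle through which a unit vector must turn in order to stay in the null space of this Jacobian. If the angle exceeds $\pi$, least squares with a Euclidean total variation penalty recovers the parameters in the interior of the stage at the rate $n^{-1/2}$. Outside the stage the curves need only have bounded variation. If the angle is below $\pi$, there are jumps into and out of the stage that make the estimator inconsistent for all tuning parameters of order $n^{-1/2}$ or larger.

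If every stage exceeds the threshold, the transitions are straight, monotone and visible in the equations, and the errors are sub-Gaussian, then all the curves are recovered at the nonparametric rate for a single curve. The coordinatewise penalty has no such threshold. In the Lotka–Volterra model it is inconsistent for an open set of jumps, however long the stages last.

**Keywords:** Identifiability; Penalized estimation; Total variation; Time-varying parameters

## 1 Introduction

Consider a dynamic system of order $r\ge1$,

$$X^{(r)}(t)=F\{\mathbf X(t),\theta(t),t\},\qquad \mathbf X=(X,X',\dots,X^{(r-1)}),\tag{1}$$

where $X(t)\in\mathbb R^m$, $\theta(t)\in\mathbb R^d$ and $F$ is known. Time is scaled to $[0,1]$. The true pair is $(X_0,\theta_0)$, and we observe

$$Y_i=X_0(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n.\tag{2}$$

Derivatives of $X_0$ are not observed.

Earlier work on time-varying $\theta$ falls into two groups. The first treats $\theta$ as a smooth function that the trajectory determines (Chen and Wu, 2008; Xue et al., 2010; Cao et al., 2012). Without further structure this requires at least as many outputs as unknown functions, as in the theory of system inversion (Hirschorn, 1979). The second assumes that $\theta$ is piecewise constant throughout. For example, Zhang and Yao (2026) obtain consistent detection and near-minimax localization of abrupt changes by fitting constant-parameter models on candidate segments.

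Li, Zhu and Wang (2015) proposed a model between the two. The parameters are constant during stable stages and move freely during transitions. They estimate $\theta$ by adding the total variations of its coordinates to the criterion of Ramsay et al. (2007). Their error bound is developed for $d=m=1$, under a restricted eigenvalue assumption. Both of their simulation models, however, have $d>m$, and so does their hare–lynx analysis.

This difference matters. Take the prey equation $H'=a_1H-b_1HL$ of the Lotka–Volterra model. Adding $f(t)\{L(t),1\}$ to $(a_1,b_1)$ leaves the trajectory unchanged, for every function $f$. The data alone therefore cannot determine the parameters at any time, even within a stable stage. The penalty makes the choice, and the question is whether it chooses correctly.

We answer this question for analytic systems under a condition, (A2) below, that covers linear and linear-fractional dependence on $\theta$. At each time there is a subspace of parameter changes that the equations cannot see. We attach to each stage an angle $\Lambda$ that measures how far this subspace turns.

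- If $\Lambda>\pi$, the Euclidean total variation penalty recovers the interior of the stage at the parametric rate. The location of the stage is not used, and the transitions need not be identifiable (Theorem 1).
- The constant $\pi$ cannot be lowered. For step curves, a version of $\Lambda$ that includes the jump directions separates consistency from inconsistency, apart from a boundary case (Theorem 2).
- If all stages have $\Lambda>\pi$ and the transitions are straight, monotone and visible, then $m$ equations suffice to estimate all $d$ curves (Theorem 3).
- The coordinatewise penalty can fail however large $\Lambda$ is (Theorem 4).

The Euclidean penalty was proposed for segmenting linear time series models by Ohlsson et al. (2010). Qian and Su (2016) analyze it for regression with structural changes, where the regressors excite every parameter direction on short windows. In (1), the Jacobian is nearly constant on short windows and has a null space. The failure found here also differs from the staircase effect of Rojas and Wahlberg (2014), which concerns the recovery of change points. Here the parameter values themselves are wrong in the limit.

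Our proofs borrow two ideas. The first is that a shortest path in a cone passes through the apex when the angle between its ends is at least $\pi$ (Bridson and Haefliger, 1999, Chapter I.5). Shortest paths through a sequence of subspaces have been studied by related methods in the theory of billiards (Burago et al., 1998; Féjoz et al., 2017). The second is the cutoff and iteration method of elliptic regularity (Giaquinta, 1983).

Section 2 defines the estimator, and Section 3 states the results. Section 4 applies them to the two simulation models of Li et al. (2015). Section 5 gives a summary. Proofs are in the supplementary materials, which follow it.

## 2 Estimation Procedure

### 2.1 Set-up and notation

We write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=n^{-1}\sum_i|f(t_i)|^2$. The total variation of $f$ on an interval $I$ is

$$\mathrm{TV}(f;I)=\sup\sum_k|f(s_k)-f(s_{k-1})|,$$

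where the supremum is over finite increasing sequences in $I$. We omit $I$ when $I=[0,1]$.

Fix compact convex sets $\mathcal X\subset\mathbb R^{mr}$ and $\Theta\subset\mathbb R^d$. A pair $(X,\theta)$ is *admissible* if $\theta:[0,1]\to\Theta$ has bounded variation, $\mathbf X:[0,1]\to\mathcal X$ is absolutely continuous, and (1) holds almost everywhere. The initial state is free.

### 2.2 Penalized criterion

The estimator $(\hat X,\hat\theta)$ is any admissible pair at which

$$\frac1n\sum_{i=1}^n|Y_i-X(t_i)|^2+\lambda\,\mathrm{TV}(\theta)\tag{3}$$

is within $1/n$ of its infimum. Our results hold for all such pairs simultaneously.

Criterion (3) differs from that of Li et al. (2015) in two ways. It has no spline approximation, and it penalizes the Euclidean length of $\theta$. Their coordinatewise penalty is

$$\mathrm{TV}_w(\theta)=\sum_{k=1}^dw_k\mathrm{TV}(\theta^{[k]}),\qquad w_k>0,\tag{4}$$

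where $\theta^{[k]}$ is the $k$th coordinate. We return to it in Theorem 4.

### 2.3 Tuning parameter selection

The size of $\lambda$ is measured against

$$\nu_n=n^{-1/2}+\max_{k\le n}\Big|\frac1n\sum_{i\le k}\varepsilon_i\Big|.$$

Throughout, the errors are independent, with mean zero and uniformly bounded variances. Kolmogorov's inequality then gives $\nu_n=O_P(n^{-1/2})$. For $N(0,\sigma^2I_m)$ errors and $\lambda\ge n^{-1/2}$, the Gaussian maximal inequality gives

$$P(\nu_n>2\lambda)\le2m\exp\{-n\lambda^2/(2m\sigma^2)\}.\tag{5}$$

Theorem 1 holds deterministically on the event $\{\nu_n\le M\lambda\}$, so $\lambda$ may depend on the data.

## 3 Theoretical Results

### 3.1 Set-up and notation

A *stage* is an open interval $J\subset(0,1)$ on which $\theta_0$ equals a constant $\beta$. On $J$, define the $m\times d$ matrix

$$G(t)=\frac{\partial F}{\partial\theta}\{\mathbf X_0(t),\beta,t\}.$$

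We use two assumptions.

**(A1)** $F$ is real analytic on a neighborhood of $\mathcal X\times\Theta\times[0,1]$. The true pair is admissible, and $\mathbf X_0$ and $\theta_0$ take values in the interiors of $\mathcal X$ and $\Theta$.

**(A2)** $G(t)$ has rank $m$ for some $t\in J$. For $t\in J$ and $\theta\in\Theta$,

$$F\{\mathbf X_0(t),\theta,t\}=F\{\mathbf X_0(t),\beta,t\}\iff G(t)(\theta-\beta)=0.$$

The equivalence in (A2) holds whenever each component of $F$ is a ratio of two affine functions of $\theta$, with a nonvanishing denominator. In that case the $i$th component of the difference is a nonzero multiple of the $i$th component of $G(t)(\theta-\beta)$. This covers mass-action kinetics, Michaelis–Menten terms and both models in Section 4.

For a map $u$ from an interval into the unit sphere of $\mathbb R^d$, let $\ell(u)=\sup\sum_k\angle\{u(s_{k-1}),u(s_k)\}$ be its spherical length. For an interval $I\subset J$, let $\mathcal U(I)$ be the set of such maps with $\ell(u)<\infty$ and $G(t)u(t)=0$ for almost every $t\in I$. The *angle* of $I$ is

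$$\Lambda(I)=\inf_{u\in\mathcal U(I)}\ell(u),\qquad\inf\emptyset=\infty.\tag{6}$$

For example, the single equation $X'=a\cos\omega t+b\sin\omega t$ with $\omega>0$ has $\Lambda(I)=\omega|I|$.

By Helly's selection theorem, $\Lambda(I)>0$ exactly when no nonzero constant vector is annihilated by $G$ on $I$. Under (A2), this says that constant parameters are identifiable. The angle is superadditive over adjacent intervals. Hence, in a periodic regime with identifiable constants, it exceeds $\pi$ after finitely many periods, for any $d$ and even when $m=1$.

Finally, call $\theta$ an *exact fit* if $(X_0,\theta)$ is admissible. Let $V_*$ be the least total variation of an exact fit, and let $\mathcal M$ be the set of exact fits that attain it.

### 3.2 Main results

We first relate the estimator to the noise-free problem.

**Lemma 1.** *Assume (A1) and fix $M$. Along any sequence of sample sizes, data sets and tuning parameters with $\nu_n\to0$ and $\nu_n\le M\lambda$,*

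$$\limsup\mathrm{TV}(\hat\theta)\le V_*.$$

*If also $\lambda\to0$, then $\|\hat X-X_0\|_n^2=o(\lambda)$ and $\hat{\mathbf X}\to\mathbf X_0$ uniformly. If, in addition, every curve in $\mathcal M$ equals $\beta$ on a compact interval $I$, then $\sup_I|\hat\theta-\beta|+\mathrm{TV}(\hat\theta;I)\to0$. The lemma remains true when $\mathrm{TV}$ is replaced by $\mathrm{TV}_w$ throughout.*

Our main theorem concerns a single stage.

**Theorem 1.** *Assume (A1), and let $J$ be a stage that satisfies (A2) and $\Lambda(J)>\pi$. For every compact interval $I\subset J$ and every $M>0$, there are $C,\lambda_0>0$ such that, for all $n$ and all $\lambda\le\lambda_0$, on the event $\{\nu_n\le M\lambda\}$,*

$$\sup_I|\hat\theta-\beta|+\mathrm{TV}(\hat\theta;I)+\sup_I|\hat{\mathbf X}-\mathbf X_0|\le C\lambda.\tag{7}$$

*In particular, if $\lambda=cn^{-1/2}$ for any $c>0$, the left side is $O_P(n^{-1/2})$.*

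The constants depend on the model, the true pair, $I$ and $M$. For Gaussian errors, (5) gives a finite-sample probability for (7). The rate has no logarithmic factor, and it is the rate available when the stage is known and a parametric model is fitted on it. Outside $J$, the true curve may be unidentifiable and $\hat\theta$ may be far from it.

To show that $\pi$ is sharp, we consider step curves. Let $0=\tau_0<\dots<\tau_{S+1}=1$ with $S\ge1$. Suppose that $\theta_0=\beta_j$ on $J_j=(\tau_j,\tau_{j+1})$, that consecutive levels differ, and that $\theta_0(\tau_j)$ equals an adjacent level.

Let $v_j^-$ and $v_j^+$ be the unit vectors pointing from $\beta_j$ to $\beta_{j-1}$ and to $\beta_{j+1}$. Set $v_0^-=v_S^+=0$, and let the zero vector make the angle $\pi/2$ with every vector. Define

$$\Lambda_j=\inf_{u\in\mathcal U(J_j)}\Big[\angle\{v_j^-,u(\tau_j+)\}+\ell(u)+\angle\{u(\tau_{j+1}-),v_j^+\}\Big].\tag{8}$$

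**Theorem 2.** *Assume (A1), and let $\theta_0$ be a step curve.*

*(i) Suppose that every stage satisfies (A2), $\Lambda(J_j)>0$ and $\Lambda_j>\pi$. If $\lambda\to0$ and $\liminf n^{1/2}\lambda>0$, then $\hat\theta\to\theta_0$ in probability, uniformly on compact subsets of the stages.*

*(ii) Suppose that some stage satisfies (A2) and $\Lambda_j<\pi$. Then there is $\delta>0$ such that, for every $c>0$, with probability tending to one,*

$$\max_{0\le k\le S}\ \inf_{t\in J_k}|\hat\theta(t)-\beta_k|\ge\delta\qquad\text{for all }\lambda\ge cn^{-1/2}.\tag{9}$$

For an interior stage, $\Lambda(J_j)$ is the infimum of $\Lambda_j$ over the two jump directions. So if $\Lambda(J_j)<\pi$, part (ii) applies for an open set of directions and for jumps of any size compatible with (A1). Suppose also that the other stages satisfy the conditions of Theorem 1 and that $\lambda\to0$. Then the failure in (9) occurs on $J_j$ itself, and the estimate stays away from $\beta_j$ throughout that stage.

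Next we allow gradual transitions. Some restriction is necessary for recovering them, because invisible perturbations do not change the data. We suppose that each transition follows a line in parameter space, as happens when one unobserved cause shifts several parameters in fixed proportions. Neither the direction nor the time profile is known.

**(A3)** There are stages $J_0<\dots<J_S$ with levels $\beta_0,\dots,\beta_S$, consecutive levels being distinct. The first stage starts at $0$ and the last ends at $1$, with $\theta_0(0)=\beta_0$ and $\theta_0(1)=\beta_S$. On the closed interval between $J_{j-1}$ and $J_j$, which may be a point, $\theta_0$ moves monotonically along the segment from $\beta_{j-1}$ to $\beta_j$. This motion is *visible*: for some $c_0>0$, all $t$ in a neighborhood of that interval, and all $\theta,\theta'$ on the segment,

$$|F\{\mathbf X_0(t),\theta,t\}-F\{\mathbf X_0(t),\theta',t\}|\ge c_0|\theta-\theta'|.$$

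**Theorem 3.** *Assume (A1) and (A3). Suppose that every stage satisfies (A2) and $\Lambda(J_j)>\pi$, and that the errors are uniformly sub-Gaussian. If $\lambda=cn^{-(r+1)/(2r+3)}$ with $c>0$, then*

$$\int_0^1|\hat\theta(t)-\theta_0(t)|\,dt=O_P\{n^{-1/(2r+3)}\}.$$

This is the classical optimal rate for the $r$th derivative of a regression function with $r+1$ derivatives (Stone, 1982). That problem is the case $d=m=1$, $F=\theta$ of (1), so the extra curves cost nothing in the exponent. The tuning parameter here is larger than the one that gives the root-$n$ rate in Theorem 1.

Our last result concerns the coordinatewise penalty.

**Theorem 4.** *Assume (A1), let $\theta_0$ be a step curve, and use the penalty (4) with fixed weights.*

*(i) Suppose that the last stage satisfies (A2) and that $G(t)z(t)=0$ on it, for a nonzero continuously differentiable function $z$ on $[\tau_S,1]$. Suppose that each coordinate of $z$ either vanishes identically, or never vanishes and has the sign of the same coordinate of $\beta_S-\beta_{S-1}$. Then the conclusion of Theorem 2(ii) holds, whatever the angles of the stages.*

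*(ii) If the weights are equal, each jump changes only one coordinate, and the conditions of Theorem 2(i) hold, then the conclusion of Theorem 2(i) holds.*

## 4 Two Dynamic Models

### 4.1 The FitzHugh–Nagumo model

The equations are

$$V'=c(V-V^3/3+R),\qquad R'=-(V-a+bR)/c,$$

with $c>0$ on $\Theta$. There are three parameter curves and two equations.

Consider a stage on which $V$ is not constant. Except at the isolated zeros of $V'$, the matrix $G$ has rank two and its null space is spanned by $(R,1,0)$. Thus (A2) holds, and

$$\Lambda(J)=\mathrm{TV}(\arctan R;J)=\int_J\frac{|R'|}{1+R^2}\,dt.$$

One full oscillation of $R$ between $-1$ and $1$ contributes exactly $\pi$.

The angle depends on the coordinates in which the penalty is computed. In the coordinates $\{(a-\bar Rb)/\eta,\,b,\,c\}$ it becomes $\mathrm{TV}[\arctan\{(R-\bar R)/\eta\};J]$. If $R$ is not monotone on $J$, it crosses some level $\bar R$ twice, and this angle exceeds $\pi$ for small $\eta$. One turning point of $R$ therefore suffices after a suitable linear change of parameters.

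### 4.2 The Lotka–Volterra model

The equations are

$$H'=a_1H-b_1HL,\qquad L'=-a_2L+b_2HL,$$

with positive states and parameters $(a_1,b_1,a_2,b_2)$. Assumption (A2) holds. The null space of $G$ is spanned by the orthogonal vectors $(L,1,0,0)$ and $(0,0,H,1)$.

A unit vector in the null space at time $t$ lies at distance at least $\min(|\sin\Delta_1|,|\sin\Delta_2|)$ from the null space at time $t'$. Here $\Delta_1$ and $\Delta_2$ are the increments of $\arctan L$ and $\arctan H$. Summing over fine partitions gives

$$\Lambda(J)\ge\int_J\min\Big(\frac{|L'|}{1+L^2},\frac{|H'|}{1+H^2}\Big)dt.$$

Away from equilibrium the orbit is periodic, and each cycle adds the same positive amount to this integral. By Theorem 1, the Euclidean penalty recovers all four parameters on any stage that contains enough cycles.

Now suppose that the last jump of a step curve moves $a_1$ and $b_1$ in the same direction. Theorem 4(i) applies with $z=\pm(L,1,0,0)$. The coordinatewise penalty is then inconsistent for any fixed weights, however many cycles are observed. The same holds if the jump moves $a_2$ and $b_2$ in the same direction.

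## 5 Summary

Under (A1) and (A2), a Euclidean total variation penalty can recover stable stages even when there are more parameter curves than equations. The interior of a stage is recovered at the parametric rate if the invisible directions turn through more than $\pi$. If they turn through less, suitable adjacent jumps defeat the estimator. When several parameters may change together, these results favor the Euclidean penalty over the coordinatewise one.

The threshold describes this penalty and is not a lower bound for all methods. We have not settled the case of equality, or the case of tuning parameters smaller in order than $n^{-1/2}$. The results concern near-global minimizers of a criterion that is generally nonconvex. They allow unobserved derivatives, but not general hidden states such as those in the measles model of Li et al. (2015).

## Supplementary Materials

Below, $C$, $c$ and $q$ denote positive constants that may change from line to line. They do not depend on $n$, $\lambda$, the data, or the variables $x$ and $g$ introduced below. We write $e=\hat X-X_0$ and $\mathbf e=\hat{\mathbf X}-\mathbf X_0$.

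### S1 Preliminaries

Summation by parts gives

$$\Big|\frac1n\sum_i\varepsilon_i^Tf(t_i)\Big|\le\nu_n\{|f(1)|+\mathrm{TV}(f)\}.\tag{10}$$

For a Lipschitz function $f$,

$$\int_0^1|f|^2\le2\|f\|_n^2+2\,\mathrm{Lip}(f)^2/n^2.\tag{11}$$

We use two standard interpolation inequalities (Nirenberg, 1959). They hold uniformly over intervals whose lengths are bounded above and below. For every $\eta>0$,

$$\max_{j<r}\sup|f^{(j)}|\le\eta\sup|f^{(r)}|+C_\eta\|f\|_{L^2},\tag{12}$$

and

$$\sum_{j\le r}\|f^{(j)}\|_{L^1}\le C\big\{\|f\|_{L^1}+\|f\|_{L^1}^{1/(r+1)}\mathrm{TV}(f^{(r)})^{r/(r+1)}\big\}.\tag{13}$$

The second extends from smooth functions by approximation.

On a stage $J$, both $X_0$ and $G$ are analytic. We record three facts.

**(F1)** *If $\Lambda(J)>0$, no nonzero vector is annihilated by $G$ on a subinterval.* Otherwise it would be annihilated on all of $J$.

**(F2)** *If $\Lambda(J)>0$ and $I_*\subset J$ is a compact interval, then $\int_s^{s+g}|G(t)v|\,dt\ge cg^{p+1}$ for some integer $p\ge0$, all unit vectors $v$, and all $[s,s+g]\subset I_*$.*

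By (F1) and compactness, there is $p$ such that $\max_{j\le p}|G^{(j)}(s)v|\ge c$ for all such $s$ and $v$. By equivalence of norms on polynomials, the Taylor polynomial of degree $p$ contributes at least $cg^{p+1}$ to the integral. The remainder contributes $O(g^{p+2})$. This proves the bound for small $g$, and it extends to larger $g$ by monotonicity.

**(F3)** *If $\Lambda(J)>\pi$, then $\Lambda(I_0)>\pi$ for some compact interval $I_0\subset J$.*

Otherwise take compact intervals $I_k\uparrow J$ and $u_k\in\mathcal U(I_k)$ with $\ell(u_k)\le\pi+1/k$. Helly's theorem and a diagonal argument give a pointwise limit $u\in\mathcal U(J)$. Lower semicontinuity of length gives $\ell(u)\le\pi$, a contradiction.

### S2 Proof of Lemma 1

The set $\mathcal M$ is nonempty by Helly's theorem and dominated convergence. Compare $(\hat X,\hat\theta)$ with $(X_0,\theta)$ for some $\theta\in\mathcal M$, and use (10):

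$$\|e\|_n^2+\lambda\,\mathrm{TV}(\hat\theta)\le\lambda V_*+2\nu_n\Big\{|e(1)|+\int|e'|\Big\}+\frac1n.\tag{14}$$

The term in braces is bounded by compactness, and $1/n\le\nu_n^2=o(\lambda)$. This proves the first claim along subsequences on which $\lambda$ is bounded away from zero.

Now let $\lambda\to0$. By (14), $\mathrm{TV}(\hat\theta)$ is bounded and $\|e\|_n\to0$. The functions $\hat{\mathbf X}$ are uniformly Lipschitz, so the Arzelà–Ascoli theorem gives $\hat{\mathbf X}\to\mathbf X_0$ uniformly.

Every subsequence has a further subsequence along which $\hat\theta$ converges pointwise to some $\bar\theta$. By dominated convergence, $\hat X^{(r)}\to F(\mathbf X_0,\bar\theta,\cdot)$ in $L^1$. Hence $\bar\theta$ is an exact fit, and the term in braces tends to zero. Therefore

$$\|e\|_n^2/\lambda+\mathrm{TV}(\hat\theta)\le V_*+o(1),\qquad\liminf\mathrm{TV}(\hat\theta)\ge\mathrm{TV}(\bar\theta)\ge V_*.$$

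It follows that $\|e\|_n^2=o(\lambda)$, $\mathrm{TV}(\hat\theta)\to V_*$ and $\bar\theta\in\mathcal M$.

Finally, suppose that $\bar\theta=\beta$ on $I=[s,t]$. Lower semicontinuity gives

$$\liminf\{\mathrm{TV}(\hat\theta;[0,s])+\mathrm{TV}(\hat\theta;[t,1])\}\ge V_*.$$

So $\mathrm{TV}(\hat\theta;I)\to0$, while $\hat\theta(s)\to\beta$. The same proof applies to $\mathrm{TV}_w$. ∎

### S3 Two geometric lemmas

For $h$ of bounded variation, define

$$D(h;[s,t])=\mathrm{TV}(h;[s,t])-|h(s)|-|h(t)|.$$

Resetting $h$ to zero on $(s,t)$ lowers its total variation by exactly $D(h;[s,t])$. By the triangle inequality, $D$ does not decrease when the interval is enlarged.

The *completed path* of $h$ is obtained by joining $h(x-)$, $h(x)$ and $h(x+)$ by segments at each discontinuity $x$. It is a continuous curve of length $\mathrm{TV}(h)$.

**Lemma 2.** *Let $\gamma$ be the completed path of $h$ on $[s,t]$, and let $\mu=\min|\gamma|$ and $D=D(h;[s,t])$. Then $D\ge-2\mu$. If $\mu>0$, the length $l$ of $\gamma/|\gamma|$ is at least $\ell(h/|h|)$, and:*

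*(a) if $l\ge\pi$, then $D\ge\mu(l-\pi)$;*

*(b) if $\alpha_-+l+\alpha_+=\pi$, then $\mathrm{TV}(h;[s,t])\ge|h(s)|\cos\alpha_-+|h(t)|\cos\alpha_+$.*

*Proof.* The bound $D\ge-2\mu$ follows by splitting $\gamma$ at a point of norm $\mu$. Also $l\ge\ell(h/|h|)$, because $\gamma$ visits the values of $h$ in order.

Parametrize $\gamma$ by arc length, and let $\varphi$ be the accumulated length of $\gamma/|\gamma|$. The planar curve $Z=|\gamma|\exp(\mathrm i\varphi)$ has the same speed as $\gamma$.

For (a), the part of $Z$ with $\varphi\le\pi/2$ joins $|h(s)|$ to the imaginary axis, so its length is at least $|h(s)|$. In the same way, the part with $\varphi\ge l-\pi/2$ has length at least $|h(t)|$. The part in between has length at least $\mu(l-\pi)$.

For (b), the length of $Z$ is at least the real part of $\exp(\mathrm i\alpha_-)\{|h(s)|-|h(t)|\exp(\mathrm il)\}$. This equals the stated bound. ∎

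The next lemma is a quantitative version for curves that are only approximately invisible. Write $I^g$ for the interval $I$ enlarged by $g$ at each end.

**Lemma 3.** *Let $I_0\subset I_*\subset J$ be compact intervals with $\Lambda(I_0)>\pi$. There are $C$ and $q$ such that, whenever $I=[s,t]$ and $g>0$ satisfy $I_0\subset I\subset I^g\subset I_*$, every $h$ of bounded variation satisfies*

$$\sup_I|h|+\mathrm{TV}(h;I)+|D(h;I^g)|\le Cg^{-q}N,\qquad N=D(h;I^g)_++\int_{I^g}|Gh|.$$

*Proof.* Let $\mu$ be the least norm on the completed path of $h$ over $I_0$. We first show that

$$\mu\le C\Big\{D(h;I_0)_++\int_{I_0}|Gh|\Big\}.\tag{15}$$

If this fails, homogeneity gives curves $h_k$ with $\mu=1$ for which the expression in braces tends to zero. Put $u_k=h_k/|h_k|$. Lemma 2(a) gives $\ell(u_k)\le\pi+o(1)$, and $\int_{I_0}|Gu_k|\to0$. A pointwise subsequential limit belongs to $\mathcal U(I_0)$ and has length at most $\pi$. This contradicts $\Lambda(I_0)>\pi$.

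Put $E=D(h;I^g)+2\mu$. By Lemma 2, (15) and the monotonicity of $D$, we have $0\le E\le CN$ and $|D(h;I^g)|\le CN$.

Let $x\in[s-g,s]$. Split the completed path over $I^g$ at $h(x)$, at $h(s)$, and at the point of norm $\mu$. This gives

$$\mathrm{TV}(h;I^g)\ge\{|h(s-g)|-|h(x)|\}+|h(x)-h(s)|+\{|h(s)|-\mu\}+\{|h(t+g)|-\mu\}.$$

With $a=|h(x)|$ and $\rho=|h(s)|$, this rearranges to

$$|h(x)-h(s)|\le a-\rho+E.\tag{16}$$

Suppose that $\rho>E$. The left side of (16) is at least $\rho-a$, so $a\ge\rho/2$. Write $u=h/|h|$ and square (16), using

$$|h(x)-h(s)|^2=(a-\rho)^2+a\rho\,|u(x)-u(s)|^2.$$

We obtain $a\rho|u(x)-u(s)|^2\le2E(a-\rho)+E^2\le2Ea$. By (F2),

$$cg^{p+1}\le\int_{s-g}^s|G(x)u(s)|\,dx\le\frac{2N}\rho+Cg\Big(\frac E\rho\Big)^{1/2}.$$

Hence $|h(s)|\le Cg^{-2p-1}N$. This bound also holds when $\rho\le E$, and by symmetry it holds for $|h(t)|$. To finish, use $\mathrm{TV}(h;I)\le N+|h(s)|+|h(t)|$ and $\sup_I|h|\le|h(s)|+\mathrm{TV}(h;I)$. ∎

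### S4 Proof of Theorem 1

It suffices to show that the left side of (7) is $O(\lambda)$ along every sequence with $\lambda\to0$ and $\nu_n\le M\lambda$. Along such a sequence, $1/n\le M^2\lambda^2$.

**Step 1: consistency.** Let $\theta\in\mathcal M$. By (A2), $G(\theta-\beta)=0$ almost everywhere on $J$. Resetting $\theta$ to $\beta$ on the interior of a compact interval in $J$ gives another exact fit. So $D(\theta-\beta;\cdot)\le0$ on every such interval. By (F3) and Lemma 3 with $N=0$, we have $\theta=\beta$ on $J$.

Put $h=\hat\theta-\beta$. Lemma 1 now shows that $h$ and its variation tend to zero uniformly on compact subintervals of $J$.

**Step 2: a measure of local error.** The rank of $G$ is $m$ except at isolated points. We can therefore choose a compact interval $I_0\supset I$ in $J$ with $\Lambda(I_0)>\pi$, and $w>0$, such that $I_0^w\subset J$ and $G$ has rank $m$ on the closure $\mathcal L$ of $I_0^w\setminus I_0$. For $0\le x\le w$, write

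$$I_x=I_0^x,\qquad\|f\|_{[x]}=\sup_{I_x}|f|+\mathrm{TV}(f;I_x).$$

Define $e^{(r)}$ at every $t\in J$ by

$$e^{(r)}=F(\mathbf X_0+\mathbf e,\beta+h,t)-F(\mathbf X_0,\beta,t).\tag{17}$$

Put $\zeta=(\mathbf e,e^{(r)},h)$, and set

$$\Phi(x)=\|\zeta\|_{[x]}+\frac1\lambda\int_{I_x}|e|^2+\lambda,\qquad W(x)=\sum_{j\le r}\int_{I_x}|e^{(j)}|.$$

The function $\Phi$ is nondecreasing and $\Phi\ge\lambda$. Our aim is to show that $\Phi(0)\le C\lambda$.

The right side of (17) is smooth in $(t,\mathbf e,h)$ and vanishes at $(\mathbf e,h)=0$. Hence $|e^{(r)}|\le C(|\mathbf e|+|h|)$ and $\|e^{(r)}\|_{[x]}\le C(\|\mathbf e\|_{[x]}+\|h\|_{[x]})$. Together with (12), this gives

$$\|\zeta\|_{[x]}\le C\{\|h\|_{[x]}+\|e\|_{L^2(I_x)}\}.\tag{18}$$

By Step 1, Lemma 1 and (11), it follows that $\Phi(w)\to0$.

Let $\kappa=1/(2r+2)$ and

$$\Gamma(x)=\lambda^\kappa\Phi(x)^{1-\kappa}+\Phi(x)^2,$$

so that $\Gamma\ge\lambda$. Since $\|e\|_{L^1(I_x)}\le\{\lambda\Phi(x)\}^{1/2}$, inequality (13) gives $W\le C\lambda^\kappa\Phi^{1-\kappa}$. Also, (17) gives $Gh=e^{(r)}+O(|\mathbf e|+|h|^2)$. Therefore

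$$W(x)+\int_{I_x}|Gh|\le C\,\Gamma(x).\tag{19}$$

**Step 3: a local comparison.** We claim that

$$\Phi(x)\le Cg^{-q}\,\Gamma(x+g),\qquad0\le x<x+g\le w.\tag{20}$$

In this step, $\Phi$, $W$ and $\Gamma$ without arguments are evaluated at $x+g$. If $\Phi>cg^{r+1}$, then (20) follows from $\Phi(x)\le\Phi\le c^{-1}g^{-r-1}\Phi^2$. We may thus assume that $\Phi\le cg^{r+1}$, with $c$ a small constant.

Take a smooth cutoff $\chi$ that equals one on $I_{x+g/2}$, vanishes outside $I_{x+3g/4}$, is monotone on each side, and satisfies $|\chi^{(j)}|\le Cg^{-j}$ for $j\le r+1$. Set $\tilde X=\hat X-\chi e$. We construct a parameter curve that generates $\tilde X$.

Let $\tilde\zeta$ consist of the derivatives of $(1-\chi)e$ of orders $0$ to $r$, followed by $(1-\chi)h$. By Leibniz's rule,

$$\tilde\zeta=(1-\chi)\zeta+\omega,$$

where $\omega$ is a linear combination of terms $\chi^{(j)}e^{(i)}$ with $j\ge1$ and $i<r$. Consequently,

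$$\|\omega\|_{[x+g]}\le Cg^{-r-1}W,\qquad\|\tilde\zeta\|_{[x+g]}\le Cg^{-r-1}\Phi.\tag{21}$$

In particular, $\tilde\zeta$ is small.

For $t\in\mathcal L$ and small $z=(z_1,z_2,z_3)\in\mathbb R^{mr}\times\mathbb R^m\times\mathbb R^d$, consider the following equation in $y\in\mathbb R^m$:

$$F\{\mathbf X_0(t)+z_1,\ \beta+z_3+G(t)^Ty,\ t\}=X_0^{(r)}(t)+z_2.$$

Its Jacobian at the origin is $GG^T$, which is invertible on $\mathcal L$. By the implicit function theorem, it has a unique small solution $y(t,z)$, which is smooth. Put $\Psi(t,z)=G(t)^Ty(t,z)$. Uniqueness gives $\Psi(t,0)=0$ and, by (17), $\Psi\{t,\zeta(t)\}=0$.

Define $k(t)=\Psi\{t,\tilde\zeta(t)\}$ on $\mathcal L$ and $k=0$ elsewhere. Then $k$ vanishes wherever $\chi$ is locally zero or locally one. Set

$$\tilde\theta=\beta+(1-\chi)h+k.$$

The pair $(\tilde X,\tilde\theta)$ solves (1). It equals $(\hat X,\hat\theta)$ outside $I_{x+g}$. On $I_{x+g}$ it is close to $(X_0,\beta)$, so by (A1) it respects the constraints. Hence it is admissible.

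Write $\Psi(t,z)=A(t)z+B(t,z)$, where $B$ is a quadratic form in $z$ whose coefficients are smooth in $(t,z)$. On $\mathcal L\cap I_{x+g}$,

$$k=\Psi(t,\tilde\zeta)-(1-\chi)\Psi(t,\zeta)=A\omega+B(t,\tilde\zeta)-(1-\chi)B(t,\zeta).$$

The norm $\sup|\cdot|+\mathrm{TV}(\cdot)$ is submultiplicative. So (19) and (21) give

$$\mathrm{TV}(k)\le Cg^{-2r-2}(W+\Phi^2)\le Cg^{-q}\Gamma.\tag{22}$$

Next, $\beta+(1-\chi)h$ is the average, over $\xi\in(0,1)$, of the curves obtained by resetting $\hat\theta$ to $\beta$ on the open interval $\{\chi>\xi\}$. Each of these intervals contains $I_{x+g/2}$. Put $D=D(h;I_{x+g/2})$. Convexity of $\mathrm{TV}$ and monotonicity of $D$ give

$$\mathrm{TV}(\tilde\theta)\le\mathrm{TV}(\hat\theta)-D+\mathrm{TV}(k).$$

Now compare the two pairs in (3). Using $1-(1-\chi)^2\ge\chi^2$, together with (10), (19) and (22), we obtain

$$\|\chi e\|_n^2+\lambda D\le2\nu_n\mathrm{TV}(\chi e)+\lambda\,\mathrm{TV}(k)+\frac1n\le C\lambda g^{-q}\Gamma.\tag{23}$$

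Thus $D_+\le Cg^{-q}\Gamma$. Apply Lemma 3 to $I_x$ with enlargement $g/2$. By (19),

$$\|h\|_{[x]}+|D|\le Cg^{-q}\Gamma.$$

Insert the bound on $|D|$ into (23), and apply (11) to $\chi e$, whose Lipschitz constant is at most $C/g$. This yields

$$\frac1\lambda\int_{I_x}|e|^2\le Cg^{-q}\Gamma.$$

Finally, $\|e\|_{L^2(I_x)}\le\lambda+\lambda^{-1}\int_{I_x}|e|^2$. Combining these bounds with (18) proves (20).

**Step 4: iteration.** Fix the constants in (20). Put $\phi_*=\lambda^{\kappa/(1+\kappa)}$. The term $\Phi^2$ is the larger of the two terms in $\Gamma$ exactly when $\Phi>\phi_*$.

Suppose that $\Phi(w/2)>\phi_*$, and let $x_i=w/2+w2^{-i-1}$. Then (20) gives

$$\Phi(x_{i+1})\le C_12^{qi}\Phi(x_i)^2\qquad\text{for all }i\ge0.$$

Since $\Phi(w)\to0$, eventually $C_1\Phi(w)\le2^{-q}$. Induction then gives $\Phi(x_i)\le2^{-qi}\Phi(w)$ for all $i$, which contradicts $\Phi\ge\lambda$. So eventually $\Phi\le\phi_*$ on $[0,w/2]$.

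On that interval, (20) shows that $b=\Phi/\lambda$ satisfies $b(x)\le Cg^{-q}b(x+g)^{1-\kappa}$. With $y_i=(w/2)(1-2^{-i})$,

$$\log b(y_i)\le C(1+i)+(1-\kappa)\log b(y_{i+1}).$$

Since $1\le b(y_i)\le b(w/2)<\infty$, iteration gives

$$\log b(0)\le C\sum_{i\ge0}(1+i)(1-\kappa)^i.$$

The right side is a constant, which proves (7). The root-$n$ statement follows from $\nu_n=O_P(n^{-1/2})$. ∎

### S5 Proof of Theorem 2

For a function $h$ of bounded variation on $J_j$, extended to the endpoints by its one-sided limits, put

$$\Delta_j(h)=\mathrm{TV}(h;J_j)-(v_j^-)^Th(\tau_j)-(v_j^+)^Th(\tau_{j+1}).$$

*(i)* Let $\theta$ be an exact fit, and let $h_j=\theta-\beta_j$ on $J_j$. By (A2), $Gh_j=0$ almost everywhere. Bound the size of each jump of $\theta$ at $\tau_1,\dots,\tau_S$ from below by its component along the true jump. This gives

$$\mathrm{TV}(\theta)\ge\mathrm{TV}(\theta_0)+\sum_j\Delta_j(h_j).\tag{24}$$

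We show that $\Delta_j(h_j)>0$ unless $h_j\equiv0$. Use the notation of Lemma 2 on the closure of $J_j$, and note that $\Delta_j\ge D$.

Suppose first that $\mu=0$, so that $D\ge0$. If $D=0$, the completed path runs straight to the origin and then straight out. If $h_j(x)\ne0$ at some interior point $x$, then $h_j$ is a positive multiple of $h_j(x)$ on one side of $x$. This contradicts (F1). Hence either $D>0$ or $h_j\equiv0$.

Suppose next that $\mu>0$. Then $u=h_j/|h_j|$ belongs to $\mathcal U(J_j)$. Let $\alpha_-$ and $\alpha_+$ be its two end angles in (8), so that $\alpha_-+l+\alpha_+>\pi$. If $l>\pi$, Lemma 2(a) gives $D>0$. Otherwise choose $\alpha'_\pm\in[0,\alpha_\pm]$ with $\alpha'_-+l+\alpha'_+=\pi$. At least one of them is strictly smaller than the corresponding $\alpha_\pm$. Lemma 2(b) gives

$$\Delta_j(h_j)\ge|h_j(\tau_j)|(\cos\alpha'_--\cos\alpha_-)+|h_j(\tau_{j+1})|(\cos\alpha'_+-\cos\alpha_+)>0.$$

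By (24), $V_*=\mathrm{TV}(\theta_0)$, and every curve in $\mathcal M$ equals $\theta_0$ on the stages. Since $\nu_n/\lambda=O_P(1)$, Lemma 1 proves (i).

*(ii)* Choose $u\in\mathcal U(J_j)$ with end angles $\alpha_\pm$ such that $\alpha_-+\ell(u)+\alpha_+<\pi$. Choose $\alpha'_\pm>\alpha_\pm$ with $\alpha'_-+\ell(u)+\alpha'_+=\pi$. Let $\psi(t)$ be $\alpha'_-$ plus the spherical length of $u$ on $(\tau_j,t]$, and set

$$h(t)=u(t)/\sin\psi(t).$$

For $t<t'$, we have $\angle\{u(t),u(t')\}\le\psi(t')-\psi(t)<\pi$. The planar point with modulus $1/\sin\psi$ and argument $\psi$ is $(\cot\psi,1)$. The law of cosines therefore gives

$$|h(t)-h(t')|\le\cot\psi(t)-\cot\psi(t').$$

Hence $\mathrm{TV}(h;J_j)\le\cot\alpha'_-+\cot\alpha'_+$, and

$$\Delta_j(h)\le\frac{\cos\alpha'_--\cos\alpha_-}{\sin\alpha'_-}+\frac{\cos\alpha'_+-\cos\alpha_+}{\sin\alpha'_+}<0.$$

Add $\eta h$ to $\theta_0$ on $J_j$, using one-sided limits for the values at the endpoints. For small $\eta>0$, (A1) and (A2) show that the result is an exact fit. Its total variation is $\mathrm{TV}(\theta_0)+\eta\Delta_j(h)+O(\eta^2)$. Therefore $\delta_1=\mathrm{TV}(\theta_0)-V_*>0$.

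Since $\nu_n=O_P(n^{-1/2})$, Lemma 1 implies that, with probability tending to one,

$$\mathrm{TV}(\hat\theta)\le\mathrm{TV}(\theta_0)-\delta_1/2\qquad\text{for all }\lambda\ge cn^{-1/2}.$$

A curve that comes within $\delta$ of $\beta_k$ somewhere on each $J_k$ has variation at least $\mathrm{TV}(\theta_0)-2S\delta$. So (9) holds with $\delta=\delta_1/(5S)$. ∎

### S6 Proof of Theorem 3

Choose compact intervals $[s_j,s_j']\subset J_j$ so that each gap $[s_{j-1}',s_j]$ lies in the corresponding neighborhood in (A3). Since $\nu_n/\lambda\to0$ in probability, Theorem 1 gives, with probability tending to one,

$$|\hat\theta-\beta_j|\le C\lambda\quad\text{on }[s_j,s_j'],\qquad j=0,\dots,S.\tag{25}$$

As $\mathrm{TV}(\theta_0)=\sum_j|\beta_j-\beta_{j-1}|$, it follows that $\mathrm{TV}(\hat\theta)\ge\mathrm{TV}(\theta_0)-C\lambda$.

By Lemma 1, with probability tending to one, each coordinate of $e$ lies in the class

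$$\mathcal F=\Big\{f:\max_{j\le r}\sup|f^{(j)}|\le C,\ \mathrm{TV}(f^{(r)})\le C\Big\}.$$

The metric entropy of $\mathcal F$ in $\|\cdot\|_n$ at scale $\delta$ is at most $C\delta^{-1/(r+1)}$ (Birman and Solomjak, 1967; Mammen and van de Geer, 1997).

We use Lemma 8.4 of van de Geer (2000). For a bounded class with entropy at most $C\delta^{-\alpha}$, where $0<\alpha<2$, and independent, centered, uniformly sub-Gaussian variables $\xi_i$, it gives

$$\sup_f\frac{|n^{-1}\sum_i\xi_if(t_i)|}{\|f\|_n^{1-\alpha/2}}=O_P(n^{-1/2}).$$

Here $\alpha/2=\kappa=1/(2r+2)$, and $n^{-1/2}$ is a constant multiple of $\lambda^{1+\kappa}$. Comparison with the true pair in (3) gives

$$\|e\|_n^2+\lambda\{\mathrm{TV}(\hat\theta)-\mathrm{TV}(\theta_0)\}\le O_P(\lambda^{1+\kappa})\|e\|_n^{1-\kappa}+1/n.$$

The second term on the left is at least $-C\lambda^2$. Hence

$$\|e\|_n=O_P(\lambda),\qquad\mathrm{TV}(\hat\theta)\le\mathrm{TV}(\theta_0)+O_P(\lambda).\tag{26}$$

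By (25), the variation of $\hat\theta$ on the $j$th gap is at least $|\beta_j-\beta_{j-1}|-C\lambda$. By (26), it is therefore at most $|\beta_j-\beta_{j-1}|+O_P(\lambda)$, and the variation outside the gaps is $O_P(\lambda)$. In particular, $|\hat\theta-\theta_0|=O_P(\lambda)$ uniformly outside the gaps.

On the $j$th gap, uniformly in $t$,

$$|\hat\theta(t)-\beta_{j-1}|+|\hat\theta(t)-\beta_j|\le|\beta_j-\beta_{j-1}|+O_P(\lambda).$$

This ellipsoid lies within $O_P(\lambda^{1/2})$ of the segment joining its foci. Let $\bar\theta(t)$ be the point of the segment nearest to $\hat\theta(t)$. By (A3) and the Lipschitz continuity of $F$,

$$c_0|\bar\theta-\theta_0|\le|e^{(r)}|+C|\mathbf e|+C|\hat\theta-\bar\theta|$$

almost everywhere on the gap. By (11), (13) and (26), the first two terms have integral $O_P\{\lambda^{1/(r+1)}\}$. The third is $O_P(\lambda^{1/2})$, which is of no larger order. Since $\lambda^{1/(r+1)}$ is of order $n^{-1/(2r+3)}$, the theorem follows. ∎

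### S7 Proof of Theorem 4

*(i)* Choose $K$ so large that $\exp(-Kt)|z^{[k]}(t)|$ is nonincreasing for every $k$. On the last stage, replace $\theta_0$ by

$$\beta_S-\eta\exp(-Kt)z(t),$$

again using one-sided limits at the endpoints. For small $\eta>0$, this is an exact fit by (A2).

Each coordinate that has been changed now jumps part of the way from $\beta_{S-1}^{[k]}$ toward $\beta_S^{[k]}$. It then continues monotonically in the same direction without reaching $\beta_S^{[k]}$. The penalty therefore decreases by

$$\eta\exp(-K)\sum_kw_k|z^{[k]}(1)|>0.$$

The last paragraph of the proof of Theorem 2(ii) now applies to $\mathrm{TV}_w$, with a different $\delta$.

*(ii)* Rescale so that all weights equal one. Then $\mathrm{TV}_w(\theta)\ge\mathrm{TV}(\theta)$ for every $\theta$, with equality at $\theta_0$. The proof of Theorem 2(i) shows that $\theta_0$ minimizes $\mathrm{TV}$ among exact fits. So any exact fit that minimizes $\mathrm{TV}_w$ also minimizes $\mathrm{TV}$, and hence equals $\theta_0$ on the stages. Lemma 1 completes the proof. ∎
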